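\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eufC}{\mathscr{C}}

\title{Discrete Memoryless Cognitive Interference Channels\\ with Confidential Messages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete memoryless cognitive interference channel with confidential messages is revisited. Message 1 is known to both transmitters and is decoded by both receivers. Message 2 is known only to transmitter 2, which alone may randomize. It is decoded by receiver 2, and its secrecy from receiver 1 is measured by the equivocation rate. A short, self-contained proof is given of the theorem of Liang, Somekh-Baruch, Poor, Shamai and Verd\'u that determines the entire capacity-equivocation region for finite alphabets. One conditional expectation controls both the error probability and the equivocation, and one explicit choice of rates covers every point of the region. All the converse bounds are read off from one telescoping identity. No typical sets, auxiliary decoder, error exponents or Fourier--Motzkin elimination are used, and no coding theorem is quoted.
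\end{abstract}

\section{Introduction}

When two links share a medium, each receiver hears a signal meant for the other. This limits the rates of communication, and it also exposes messages to a receiver that should not learn them. Wyner \cite{Wyner} measured this exposure by the equivocation rate, and Csisz\'ar and K\"orner \cite{CK} found its trade-off with the message rates for the broadcast channel.

Liang, Somekh-Baruch, Poor, Shamai and Verd\'u \cite{Liang07,Liang09} solved the corresponding problem for a model of cognitive radio. A primary transmitter knows message 1, and a cognitive transmitter knows messages 1 and 2. Receiver 2 decodes both messages. Receiver 1 decodes message 1 and eavesdrops on message 2. The main result of \cite{Liang07}, its Theorem 1, is a single-letter formula for the capacity-equivocation region when the channel is memoryless and the alphabets are finite.

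In this paper, we prove that theorem in full from first principles. The proof is short for three reasons.
\begin{itemize}
\item In a random superposition code, the mean likelihood of an unsent codeword is the likelihood of the last ancestor it shares with the sent one. This fact bounds the error probability through Markov's inequality, and the leakage through Jensen's inequality.
\item The leakage bound remains useful when there is too little randomization for perfect secrecy. We therefore never isolate a perfectly secret submessage. The only rate to be chosen is that of the last layer, and we take it to be the point of a certain interval nearest to $R_2$.
\item In the converse, we single-letterize conditional entropies rather than the individual rate bounds. The error is nonnegative and is the same at both receivers, so in each bound it either cancels or has the favorable sign.
\end{itemize}
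Apart from basic properties of entropy, we use only the inequalities of Fano, Markov and Jensen, the law of large numbers, and the fact that a compact subset of $\mathbb{R}^k$ has a compact convex hull.

The proof outlined in \cite{Liang07} starts from an inner bound with split rates, adds a prefix channel, and applies Fourier--Motzkin elimination. It defers the equivocation analysis and the converse to the journal version \cite{Liang09}. The closest later proof known to us is that of Watanabe and Oohama \cite{WO}, who also obtain strong secrecy and treat limited encoder randomness; we claim neither extension. Their direct part uses four decoding thresholds, an exponential resolvability bound from an earlier paper, a rate-transfer argument, and the elimination of three auxiliary rates. The part of their converse that corresponds to the present theorem consists of six separate single-letterizations \cite[Eqs.~(19)--(24)]{WO}, derived, as they state, in the manner of \cite{Liang09}. Our comparison with \cite{Liang09} rests on these two accounts. Polar codes for the channel are constructed in \cite{Zheng}.

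We note that our contribution is the shorter route, and that its ingredients are known. The three-layer code is that of \cite{Liang07,WO}. The prefix channel, the alternative between splitting and randomizing, and the auxiliary variables of the converse go back to \cite{CK}. Receiver 1 decodes indirectly, as in \cite{NE,WO}. Our error estimate is a relaxed random-coding union bound \cite{PPV}, and averaging over the unsent codewords is developed as a general method in \cite{YAG}. The Jensen step is that of Hou and Kramer \cite[Eq.~(9)]{HK}; for the underlying approach to secrecy, see \cite{Hayashi,BL}. Lemma \ref{lem:tel} is a form of the Csisz\'ar--K\"orner sum identity familiar from entropy characterization \cite[Ch.~15]{CKbook}; see \cite{Kramer} for the telescoping viewpoint. Lemma \ref{lem:compact} is a version of the usual Carath\'eodory argument. All three lemmas are proved below.

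Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:main} proves the theorem and two corollaries. Section \ref{sec:implication} shows that the same proof gives the capacity region without secrecy. The Gaussian results of \cite{Liang07} are not treated.

\section{Channel Model}\label{sec:model}

Logarithms are to base 2, $[x]^+=\max\{x,0\}$, and all alphabets, including auxiliary ones, are finite.

\begin{definition}
The channel has inputs $x_1\in\cX_1$ and $x_2\in\cX_2$, an output $y$ at receiver 1, an output $z$ at receiver 2, and transition law $p(y,z|x_1,x_2)$. It is memoryless and is used without feedback.
\end{definition}

\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ carries independent messages $W_1$ and $W_2$, where $W_k$ is uniform on a set of size $2^{\lfloor nR_k\rfloor}$. The input $X_1^n$ is a function of $W_1$, and $X_2^n$ is drawn from a conditional distribution given $(W_1,W_2)$. Receiver 1 estimates $W_1$ from $Y^n$, and receiver 2 estimates $(W_1,W_2)$ from $Z^n$. The probability that some estimate is wrong is denoted by $P_e$.
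\end{definition}

\begin{definition}
A nonnegative triple $(R_1,R_2,R_{2e})$ is achievable if some sequence of codes of rates $(R_1,R_2)$ has $P_e\to0$ and $\liminf_n\frac1nH(W_2|Y^n)\ge R_{2e}$. The closure of the set of achievable triples is the capacity-equivocation region $\eufC$.
\end{definition}

The region will be described by joint laws of the form
\begin{equation}\label{eq:law}
p(u,x_1,v)\,p(x_2|v)\,p(y,z|x_1,x_2).
\end{equation}
With each such law we associate five numbers:
\begin{equation}\label{eq:five}
\begin{gathered}
a=I(U,X_1;Y),\qquad b=I(U,X_1;Z),\\
c=I(V;Z|U,X_1),\qquad d=I(V;Y|U,X_1),\qquad g=I(U,V;Z|X_1).
\end{gathered}
\end{equation}
By the chain rule, $c\le g$ and $b+c=I(U,V,X_1;Z)$.

We call a law \eqref{eq:law} \emph{nested} if $X_1$ is a function of $U$ and $U$ is a function of $V$. Replacing $U$ by $(U,X_1)$ and $V$ by $(U,X_1,V)$ makes any law nested and preserves \eqref{eq:five}. It therefore suffices to consider nested laws, for which
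\[
a=I(U;Y),\quad b=I(U;Z),\quad c=I(V;Z|U),\quad d=I(V;Y|U),\quad g=I(V;Z|X_1).
\]

\section{Main Results}\label{sec:main}

We begin with a code for a single channel use. It will later be applied to a block of $n$ uses.

\begin{lemma}\label{lem:code}
Fix a nested law and positive integers $M_1,M_{21},M_{22},L$. Let
\begin{equation}\label{eq:gamma}
\begin{split}
\Gamma={}&(M_1-1)M_{21}\frac{p(Y)}{p(Y|U)}+(M_1-1)M_{21}M_{22}L\frac{p(Z)}{p(Z|V)}\\
&+(M_{21}-1)M_{22}L\frac{p(Z|X_1)}{p(Z|V)}+(M_{22}L-1)\frac{p(Z|U)}{p(Z|V)},
\end{split}
\end{equation}
and put
\[
\delta=\E\min\{1,\Gamma\},\qquad
\lambda=\E\log\left(1+\frac{p(Y|V)}{L\,p(Y|U)}\right).
\]
If $\delta<1$, there is a code of length one, with message sets of sizes $M_1$ and $M_{21}M_{22}$, such that
\[
P_e\le\sqrt\delta,\qquad H(W_2|Y)\ge\log M_{22}-\frac{\lambda}{1-\sqrt\delta}.
\]
\end{lemma}

\begin{proof}
\emph{Code.} Grow a random labelled tree $C$ with three levels,
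\[
x_1(w)\sim p(x_1),\qquad u(w,j)\sim p(u|x_1(w)),\qquad v(w,j,s,t)\sim p(v|u(w,j)),
\]
each label being drawn independently given that of its parent. The indices $w,j,s,t$ take $M_1,M_{21},M_{22},L$ values, respectively. Write $W_2=(W_{21},W_{22})$, and let transmitter 2 draw an independent uniform index $T\in\{1,\dots,L\}$. Let $X_1,U,V$ be the labels on the path to the leaf $J=(W_1,W_{21},W_{22},T)$. Transmitter 1 sends $X_1$, and transmitter 2 sends $X_2\sim p(x_2|V)$. Averaged over $C$, the tuple $(U,V,X_1,X_2,Y,Z)$ has the given law.

Receiver 1 maximizes $p(Y|u(w,j))$ over $(w,j)$ and outputs $w$. Receiver 2 maximizes $p(Z|v(m))$ over the leaves $m=(w,j,s,t)$ and outputs $(w,j,s)$.

\emph{Unsent codewords.} Let $F=(J,X_1,U,V,Y,Z)$. The outputs depend on $C$ only through the labels on the sent path. Given $F$, the branches leaving this path are therefore still generated by the original rule. Since the law is nested, every leaf $m\ne J$ satisfies
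\begin{equation}\label{eq:key}
\E\bigl[p(Z|v(m))\bigm|F\bigr]=
\begin{cases}
p(Z), & w\ne W_1,\\
p(Z|X_1), & w=W_1,\ j\ne W_{21},\\
p(Z|U), & w=W_1,\ j=W_{21}.
\end{cases}
\end{equation}
The same holds with $Y$ in place of $Z$. Likewise, $\E[p(Y|u(w,j))\,|\,F]=p(Y)$ for $w\ne W_1$.

\emph{Error probability.} If either receiver errs, then
\[
\sum_{w\ne W_1}\sum_j\frac{p(Y|u(w,j))}{p(Y|U)}+\sum_{m\ne J}\frac{p(Z|v(m))}{p(Z|V)}\ge1.
\]
The conditional mean of the left side given $F$ is $\Gamma$. By Markov's inequality, the conditional probability of error is at most $\min\{1,\Gamma\}$. Hence $\E P_e\le\delta$.

\emph{Leakage.} The index $W_{22}$ is independent of $(W_1,W_{21},C)$, and this triple determines $U$. Thus
\begin{align*}
I(W_{22};Y|C)&\le I(W_{22};Y|W_1,W_{21},C)\le H(Y|U)-H(Y|W_1,W_2,C)\\
&=\E\log\frac{\sum_t p(Y|v(W_1,W_{21},W_{22},t))}{L\,p(Y|U)}\\
&\le\E\log\frac{p(Y|V)+(L-1)\,p(Y|U)}{L\,p(Y|U)}\le\lambda.
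\end{align*}
The last line uses Jensen's inequality given $F$, and the third case of \eqref{eq:key} for $Y$.

\emph{Choice of a tree.} The trees with $P_e\le\sqrt\delta$ have total probability at least $1-\sqrt\delta$. Since mutual information is nonnegative, one of them has $I(W_{22};Y)\le\lambda/(1-\sqrt\delta)$. For this tree, $H(W_2|Y)\ge H(W_{22}|Y)=\log M_{22}-I(W_{22};Y)$.
\end{proof}

The converse rests on the following identity.

\begin{lemma}\label{lem:tel}
Let $(W,Y^n,Z^n)$ have any joint distribution. Let $Q$ be independent of it and uniform on $\{1,\dots,n\}$, and put $K=(Q,Y^{Q-1},Z_{Q+1}^n)$. Then
\[
\tfrac1nH(Y^n|W)-H(Y_Q|W,K)=\tfrac1nH(Z^n|W)-H(Z_Q|W,K)\ge0.
\]
\end{lemma}

\begin{proof}
Let $h_i=H(Y^i,Z_{i+1}^n|W)$, so that $h_0=H(Z^n|W)$ and $h_n=H(Y^n|W)$. The chain rule gives
\[
h_i-h_{i-1}=H(Y_i|W,Y^{i-1},Z_{i+1}^n)-H(Z_i|W,Y^{i-1},Z_{i+1}^n).
\]
Summing over $i$ proves the equality. The inequality holds because $H(Y^n|W)=\sum_iH(Y_i|W,Y^{i-1})$ and conditioning does not increase entropy.
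\end{proof}

The formula in \cite{Liang07} is a plain union, with no closure. The next lemma lets us obtain it in that form.

\begin{lemma}\label{lem:compact}
For a fixed channel, the vectors $(a,b,c,d,g)$ of nested laws form a compact set.
\end{lemma}

\begin{proof}
For a distribution $q$ on $\cX_1\times\cX_2$, let $h(q)$ be the pair $(H(Y),H(Z))$ under input $q$. Define
\begin{align*}
A_x&=\operatorname{conv}\{(q,h(q)):\ q(\{x\}\times\cX_2)=1\},\qquad x\in\cX_1,\\
B&=\operatorname{conv}\{(q,h(q),\eta):\ (q,\eta)\in\textstyle\bigcup_xA_x\}.
\end{align*}
These are convex hulls of compact sets in finite dimension, so they are compact.

A nested law is a finite mixture, indexed by $u$, of finite mixtures, indexed by $v$, of input distributions, with $X_1$ constant within each inner mixture. Conversely, every such two-stage mixture gives a nested law: take $U$ to be the outer index and $V$ the pair of indices. Hence $B$ is exactly the set of vectors
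\[
\bigl(p_{X_1X_2},\ H(Y|U),\ H(Z|U),\ H(Y|V),\ H(Z|V)\bigr)
\]
of nested laws. The vector $(a,b,c,d,g)$ is a continuous function of this one.
\end{proof}

We can now prove the main theorem of Liang et al. With the abbreviations \eqref{eq:five}, it reads as follows.

\begin{theorem}[{\cite[Theorem 1]{Liang07}}]\label{th:main}
For every discrete memoryless cognitive interference channel with finite alphabets, $\eufC$ is the union, over all laws \eqref{eq:law}, of the sets of nonnegative triples satisfying
\begin{equation}\label{eq:region}
\begin{aligned}
R_1&\le a, &\qquad R_2&\le g, &\qquad R_1+R_2&\le\min\{a,b\}+c,\\
R_{2e}&\le R_2, & R_{2e}&\le c-d, & R_1+R_{2e}&\le b+c-d.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Achievability.} Let a nonnegative triple satisfy \eqref{eq:region} for a nested law. The interval $[R_{2e}+d,\,c]$ is then nonempty. Let $r$ be its point nearest to $R_2$; this will be the rate of the last layer of the tree. Any excess of $R_2$ over $r$ goes into the middle layer, and any shortfall is filled with randomness:
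\[
R_{22}=\min\{R_2,r\},\qquad R_{21}=R_2-R_{22},\qquad \rho=r-R_{22}.
\]
Then $R_{21}=[R_2-c]^+$ and $R_{21}+r=\max\{R_2,R_{2e}+d\}$. Hence \eqref{eq:region} and $c\le g$ give
\begin{equation}\label{eq:rates}
R_1+R_{21}\le a,\qquad R_1+R_{21}+r\le b+c,\qquad R_{21}+r\le g,\qquad r\le c.
\end{equation}
Since $R_2\ge R_{2e}$ and $r\ge R_{2e}+d$, we also have
\begin{equation}\label{eq:secret}
\min\{R_{22},\,r-d\}\ge R_{2e}.
\end{equation}

Fix $0<\theta<1$. Apply Lemma \ref{lem:code} to the $n$-fold product of the law, with
\[
M_1=2^{\lfloor n\theta R_1\rfloor},\quad M_{21}=2^{\lfloor n\theta R_{21}\rfloor},\quad
M_{22}=2^{\lfloor n\theta R_2\rfloor}/M_{21},\quad L=2^{\lfloor n\theta\rho\rfloor}.
\]
Each term of \eqref{eq:gamma} has the form $N2^{-S_n}$, where $N$ is its integer coefficient and $S_n$ is a sum of $n$ bounded i.i.d.\ random variables. Their mean $\mu$ is $a$, $b+c$, $g$ and $c$ for the four terms, respectively. By the corresponding inequality in \eqref{eq:rates}, we have $N\le2^{n\theta\mu+1}$, and $N=0$ if $\mu=0$. The law of large numbers shows that $\Gamma\to0$ in probability. Thus $\delta\to0$ and $P_e\to0$.

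Similarly, $D_n=\log[p(Y^n|V^n)/p(Y^n|U^n)]$ has mean $nd$ and variance $O(n)$. Since $\log(1+2^x)\le1+[x]^+$,
\[
\lambda\le1+[nd-\log L]^++\E|D_n-nd|=n[d-\theta\rho]^++O(\sqrt n).
\]
The resulting codes have rates $(\theta R_1,\theta R_2)$ and satisfy
\[
\liminf_n\tfrac1nH(W_2|Y^n)\ge\theta R_{22}-[d-\theta\rho]^+=\min\{\theta R_{22},\,\theta r-d\}.
\]
Letting $\theta\to1$ and using \eqref{eq:secret}, we obtain $(R_1,R_2,R_{2e})\in\eufC$.

\emph{Converse.} Take a sequence of codes achieving $(R_1,R_2,R_{2e})$. Since $H(W_2|Y^n)\le nR_2$, we have $R_{2e}\le R_2$. For the code of length $n$, take $Q$ and $K$ as in Lemma \ref{lem:tel}, and set
\[
U=(W_1,K),\qquad V=(W_1,W_2,K),\qquad (X_1,X_2,Y,Z)=(X_{1,Q},X_{2,Q},Y_Q,Z_Q).
\]
Here $V$ determines $U$, and $U$ determines $X_1$ because encoder 1 is deterministic. By memorylessness, the law of $(Y,Z)$ given $(V,X_1,X_2)$ is that of the channel. We thus have a nested law of the form \eqref{eq:law}.

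Let $\alpha\ge0$ and $\beta\ge0$ be the common values in Lemma \ref{lem:tel} for $W=W_1$ and $W=(W_1,W_2)$, respectively. That is,
\begin{align*}
\tfrac1nH(Y^n|W_1)&=H(Y|U)+\alpha, & \tfrac1nH(Y^n|W_1,W_2)&=H(Y|V)+\beta,\\
\tfrac1nH(Z^n|W_1)&=H(Z|U)+\alpha, & \tfrac1nH(Z^n|W_1,W_2)&=H(Z|V)+\beta.
\end{align*}
Subadditivity and conditioning give $H(Y^n)\le nH(Y)$, $H(Z^n)\le nH(Z)$ and $H(Z^n|W_1)\le nH(Z|X_1)$. Subtracting, we get
\begin{equation}\label{eq:info}
\begin{aligned}
\tfrac1nI(W_1;Y^n)&\le a-\alpha, &\qquad \tfrac1nI(W_2;Y^n|W_1)&=d+\alpha-\beta,\\
\tfrac1nI(W_1;Z^n)&\le b-\alpha, & \tfrac1nI(W_2;Z^n|W_1)&=c+\alpha-\beta\le g-\beta.
\end{aligned}
\end{equation}

By Fano's inequality, $H(W_1|Y^n)$ and $H(W_1,W_2|Z^n)$ are $o(n)$. Hence
\begin{align*}
nR_1&\le\min\{I(W_1;Y^n),\,I(W_1;Z^n)\}+o(n),\\
nR_2&\le I(W_2;Z^n|W_1)+o(n),\\
nR_{2e}&\le H(W_2|W_1,Y^n)+o(n)=I(W_2;Z^n|W_1)-I(W_2;Y^n|W_1)+o(n).
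\end{align*}
Substituting \eqref{eq:info} shows that, up to terms that vanish as $n\to\infty$,
\begin{equation}\label{eq:conv}
R_1\le\min\{a,b\}-\alpha,\qquad R_2\le\min\{g,\,c+\alpha\},\qquad R_{2e}\le c-d.
\end{equation}
Adding the first inequality to each of the other two gives the two sum bounds in \eqref{eq:region}.

It follows that, for every $\epsilon>0$, each achievable triple satisfies \eqref{eq:region} and the additional bound $R_1\le b$ to within $\epsilon$, for some nested law. The same is then true of each limit of achievable triples. By Lemma \ref{lem:compact}, each point of $\eufC$ satisfies all these bounds exactly for some nested law.
\end{proof}

The converse gave the additional bound $R_1\le b$, which the direct part did not need. This yields the second description of the region in \cite{Liang07} with no further work.

\begin{corollary}[{\cite[Corollary 1]{Liang07}}]\label{cor:equiv}
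The union in Theorem \ref{th:main} is unchanged if $R_1\le a$ is replaced by $R_1\le\min\{a,b\}$ and the bound on $R_1+R_{2e}$ is deleted.
\end{corollary}

\begin{proof}
The new union contains $\eufC$ by the converse above. It is contained in the old union, because $R_1\le b$ and $R_{2e}\le c-d$ add up to the deleted bound.
\end{proof}

\begin{remark}
When $\cX_1$ has one element, $g=b+c$, so $R_2\le g$ is redundant. Corollary \ref{cor:equiv} then gives the region of the broadcast channel with confidential messages \cite[Theorem 1]{CK}. That region is thus a consequence of the proof, and was not used in it.
\end{remark}

Perfect secrecy is the case $R_{2e}=R_2$.

\begin{corollary}[{\cite[Corollary 2]{Liang07}}]
The secrecy capacity region $\{(R_1,R_2):(R_1,R_2,R_2)\in\eufC\}$ is the union, over all laws \eqref{eq:law}, of the sets of nonnegative pairs with $R_1\le\min\{a,b\}$ and $R_2\le c-d$.
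\end{corollary}

\begin{proof}
Put $R_{2e}=R_2$ in Corollary \ref{cor:equiv}. The remaining bounds follow from these two, since $c-d\le c\le g$.
\end{proof}

\section{Implication to Channels without Secrecy Constraints}\label{sec:implication}

If message 2 need not be hidden, the capacity region is $\{(R_1,R_2):(R_1,R_2,0)\in\eufC\}$. In the following result, achievability is due to Jiang, Xin and Garg \cite{Jiang}, and the converse to Liang et al.

\begin{theorem}[{\cite[Theorem 4]{Liang07}}]
For finite alphabets, the capacity region of the discrete memoryless cognitive interference channel of Section \ref{sec:model} is the union, over all $p(u,x_1,x_2)p(y,z|x_1,x_2)$, of the sets of nonnegative pairs satisfying
\begin{gather*}
R_1\le I(U,X_1;Y),\qquad R_2\le I(X_2;Z|X_1),\\
R_1+R_2\le\min\{I(U,X_1;Y),\,I(U,X_1;Z)\}+I(X_2;Z|U,X_1).
\end{gather*}
\end{theorem}

\begin{proof}
By data processing, $g\le I(X_2;Z|X_1)$ and $c\le I(X_2;Z|U,X_1)$, so the converse follows from Theorem \ref{th:main}. For achievability, take $V=(U,X_1,X_2)$, which makes both inequalities equalities. Choose $r=R_{22}=\min\{R_2,c\}$, $R_{21}=R_2-r$ and $\rho=0$. Then \eqref{eq:rates} holds, and this was the only condition used to show that $P_e\to0$.
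\end{proof}

\section{Conclusions}

We have given a complete proof of the capacity-equivocation theorem for the finite-alphabet memoryless cognitive interference channel with confidential messages. The direct part consists of the identity \eqref{eq:key} and the choice of the last-layer rate as the point of $[R_{2e}+d,\,c]$ nearest to $R_2$. The converse consists of one telescoping identity, applied twice. The two parts mirror each other: the slack $\alpha$ in \eqref{eq:conv} moves rate from message 1 to message 2, just as the split rate $R_{21}$ does in the code. The same argument gives (a) the equivalent form of the region, (b) the secrecy capacity region, and (c) the capacity region without secrecy.

\begin{thebibliography}{99}

\bibitem{Wyner}
A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{CK}
I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inform. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

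\bibitem{Liang07}
Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai (Shitz), and S. Verd\'u, ``Cognitive interference channels with confidential messages,'' in \emph{Proc. 45th Allerton Conf.}, 2007, arXiv:0710.2018.

\bibitem{Liang09}
Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai (Shitz), and S. Verd\'u, ``Capacity of cognitive interference channels with and without secrecy,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~2, 2009.

\bibitem{WO}
S. Watanabe and Y. Oohama, ``Cognitive interference channels with confidential messages under randomness constraint,'' arXiv:1204.5663, 2012.

\bibitem{Zheng}
M. Zheng, W. Chen, and C. Ling, ``Polar coding for the cognitive interference channel with confidential messages,'' arXiv:1710.10202, 2017.

\bibitem{NE}
C. Nair and A. El Gamal, ``The capacity region of a class of three-receiver broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~10, 2009.

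\bibitem{PPV}
Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~5, 2010.

\bibitem{YAG}
M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{HK}
J. Hou and G. Kramer, ``Informational divergence approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{Hayashi}
M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~4, pp.~1562--1575, 2006.

\bibitem{BL}
M. R. Bloch and J. N. Laneman, ``Strong secrecy from channel resolvability,'' arXiv:1105.5419, 2011.

\bibitem{CKbook}
I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

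\bibitem{Kramer}
G. Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inform. Theory Soc. Newsletter}, vol.~61, no.~4, 2011.

\bibitem{Jiang}
J. Jiang, Y. Xin, and H. K. Garg, ``Interference channels with common information,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~1, 2008.

\end{thebibliography}

\end{document}
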